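# Pre-distinguished Ensemble Systems on SU(n): The Least Number of Invariant Control Vector Fields Is Θ(log\* n)

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of control vector fields is pre-distinguished if its Lie products form, up to scaling, a finite distinguished set. Chen showed that this structure, together with suitable parametrization functions, makes a continuum ensemble approximately path-controllable. He left the minimal such sets undescribed. We determine how small they can be on $\mathrm{SU}(n)$: the least size of a pre-distinguished set of left-invariant vector fields has the order of the iterated logarithm $\log^* n$.

For every $n\ge 3$, we construct on $\mathrm{SO}(n)$, $\mathrm{SU}(n)$ and $\mathrm{Sp}(n)$ a pre-distinguished set of $O(\log^* n)$ left-invariant vector fields, with as many pre-codistinguished observation functions. We then prove that on $\mathrm{SU}(n)$ at least $(\log^* n-3)/2$ left-invariant vector fields are needed. Both proofs use one combinatorial structure, a system of parallelograms that need not come from a group.

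## 1 Introduction

We study in this paper how few control vector fields a pre-distinguished ensemble system can have. In ensemble control, one input is broadcast to a continuum of systems, and each control vector field calls for its own input channels. Chen [1] proved controllability and observability for ensembles whose control vector fields are closed, up to scaling, under the Lie bracket. Such a *distinguished* set has at least as many elements as the state space has dimensions. He then showed that it is enough to actuate a *pre-distinguished* set, from which a distinguished set is obtained by taking Lie products. Minimal pre-distinguished pairs are defined in [1, §3.5], but are not characterized there.

Every semi-simple Lie algebra is generated by two elements [5]. One may therefore hope that a bounded number of vector fields always suffices. We show that this fails on $\mathrm{SU}(n)$, although the required number grows extremely slowly.

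### 1.1 Mathematical model

Let $G$ be a connected Lie group. Let $\Sigma$ be a compact, path-connected analytic manifold with a finite, strictly positive measure. The ensemble system of [1], with analytic data, is

$$
\dot g_\sigma=f_0(g_\sigma,\sigma)+\sum_{i=1}^m\sum_{s=1}^r u_{i,s}(t)\rho_s(\sigma)f_i(g_\sigma),\qquad y^j(t)=\int_\Sigma\phi^j(g_\sigma(t))\,d\sigma, \tag{1}
$$

where $g_\sigma\in G$, $\sigma\in\Sigma$ and $1\le j\le l$. Assume that $\{\rho_s^2\}$ separates the points of $\Sigma$ and contains a nowhere vanishing function. By [1, Theorem 3.2], system (1) is approximately ensemble path-controllable if $\{f_i\}$ is pre-distinguished. It is ensemble observable if $\{\phi^j\}$ is pre-codistinguished to $\{f_i\}$. These two hypotheses are recalled in Section 2.

We take the $f_i$ to be left-invariant and identify them with elements of the Lie algebra $\mathfrak g$. Let $\mu(\mathfrak g)$ be the least cardinality of a pre-distinguished subset of $\mathfrak g$.

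### 1.2 Pre-distinguished structure and examples

The main restriction on a pre-distinguished set is that all its Lie products lie on finitely many lines. Three examples follow.

*1)* Infinitesimal rotations about two orthogonal axes form a pre-distinguished subset of $\mathfrak{so}(3)$.

*2)* The matrices $\zeta E_{j,j+1}-\bar\zeta E_{j+1,j}$, with $\zeta\in\{1,\mathrm i\}$ and $j<n$, show that $\mu(\mathfrak{su}(n))\le 2(n-1)$.

*3)* Any set of Pauli strings, multiplied by $\mathrm i$, that generates $\mathfrak{su}(2^N)$ is pre-distinguished. For $N\ge2$, the smallest such sets have $2N+1$ elements [7]. Thus $\mu(\mathfrak{su}(n))\le 2\log_2 n+1$ when $n$ is a power of two.

### 1.3 Literature review

Lie algebraic methods for ensembles were developed by Li and Khaneja [3] and by Agrachev, Baryshnikov and Sarychev [4]. Chen and Gharesifard [2] proved that every semi-simple real Lie algebra has a distinguished set, so $\mu(\mathfrak g)$ is finite. The two-generator theorem is due to Kuranishi [5]. Jiang and Chen [6] recently proved an analogue for algebraic vector fields on compact homogeneous spaces. Neither result restricts the set of Lie products.

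Generation under algebraic constraints has been studied for extremal elements, where the required number is linear in the rank [9], and for Pauli strings [7, 8]. The bound in the third example is the best previous upper bound for $\mu(\mathfrak{su}(n))$ that we know of. We know of no previous lower bound for it that tends to infinity.

Several ideas used below have precedents. Our parallelisms are partial versions of Cameron's parallelisms with the parallelogram property [10]. Elduque [11] used systems of four-point blocks to obtain gradings of orthogonal Lie algebras that do not come from groups. Our construction iterates the voltage lift of graph theory [12]. The induction on the number of letters in the lower bound is inspired by the Green–Rees theorem on semigroups [13].

### 1.4 Outline of contribution and organization of the paper

The contribution has two parts.

*Construction.* We show in Section 3 that on $\mathrm{SO}(n)$, $\mathrm{SU}(n)$ and $\mathrm{Sp}(n)$, the hypotheses of [1, Theorem 3.2] can be met with $m=l=O(\log^*n)$.

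*Lower bound.* We show in Section 4 that this order of $m$ is optimal on $\mathrm{SU}(n)$. Together, the two parts give an absolute constant $C$ such that

$$
\tfrac12(\log^*n-3)\ \le\ \mu(\mathfrak{su}(n))\ \le\ C\log^*n,\qquad n\ge3 .
$$

The constant $C$ that we obtain is very large, so the construction improves on the examples above only asymptotically. The lower bound limits the pre-distinguished structure; it is not a necessary condition for ensemble controllability. Section 2 fixes notation, and Section 5 concludes.

## 2 Definitions and Notations

*1. Groups and matrices.* For $\mathbb K=\mathbb R,\mathbb C,\mathbb H$, let $G$ be $\mathrm{SO}(n)$, $\mathrm{SU}(n)$, or the compact group $\mathrm{Sp}(n)$, respectively. A *unit* is an element of $\{\pm1,\pm\mathrm i,\pm\mathrm j,\pm\mathrm k\}\cap\mathbb K$. The matrix $E_{xy}$ has entry $1$ in position $(x,y)$ and zeros elsewhere. An *atom* is a matrix $\zeta E_{xy}-\bar\zeta E_{yx}$ with $x\ne y$ and $\zeta$ a unit. The atoms generate $\mathfrak g$ for $n\ge3$. We write $L_X(g)=gX$ for the left-invariant vector field of $X\in\mathfrak g$.

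*2. Pre-distinguished sets.* A *Lie product* of $F\subset\mathfrak g$ is an iterated bracket of elements of $F$. Its *depth* is the number of brackets, possibly zero. For left-invariant vector fields, the definitions of [1] take the following form.

**Definition 1.** A finite set $F\subset\mathfrak g\setminus\{0\}$ is **pre-distinguished** if:

1. $F$ generates $\mathfrak g$;
2. the Lie products of $F$ lie on finitely many real lines;
3. every element of $F$ is a real multiple of a Lie product of positive depth.

**Definition 2.** Let $\Phi$ be a finite set of analytic functions on $G$, and let $\bar\Phi$ consist of all $L_{X_1}\cdots L_{X_k}\phi$ with $k\ge0$, $X_i\in F$ and $\phi\in\Phi$. Then $\Phi$ is **pre-codistinguished** to $F$ if:

1. $\bar\Phi$ separates points, and its differentials span every cotangent space;
2. $\bar\Phi$ lies on finitely many real lines;
3. every element of $\bar\Phi$ is a real multiple of some $L_X\phi$ with $X\in F$ and $\phi\in\bar\Phi$.

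*3. Miscellaneous.* Put $\mathrm{tw}(0)=1$ and $\mathrm{tw}(k+1)=2^{\mathrm{tw}(k)}$. Then $\log^*n$ is the least $k$ with $\mathrm{tw}(k)\ge n$. The bracket of two linear subspaces is the span of the brackets of their elements. An *orbit* of a family of partial bijections $\gamma$ is a connected component of the graph with edges $\{x,\gamma x\}$.

## 3 Existence of Small Pre-distinguished Ensemble Systems

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, and let $G$ be $\mathrm{SO}(n)$, $\mathrm{SU}(n)$ or $\mathrm{Sp}(n)$. Then $\mathfrak g$ has a pre-distinguished subset $F$ with $|F|\le C\log^*n$ such that the functions $g\mapsto\operatorname{Re}\operatorname{tr}(gX)$, for $X\in F$, are pre-codistinguished to $F$.*

The five exceptional compact Lie algebras have distinguished sets by [2]. Hence $\mu(\mathfrak g)=O(\log^*\dim\mathfrak g)$ for all compact simple $\mathfrak g$.

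*Sketch of proof and organization of the section.* In §3.1 we introduce partial bijections, called shifts, whose signed matrices are closed under the bracket up to scaling. In §3.2 we connect a set whose size is a tower of height about $h$ by only $O(h)$ shifts. In §3.3 we adjust its size to $n$ and verify Definitions 1 and 2.

### 3.1 Parallelisms and shifts

**Definition 3.** A **parallelism** on a finite set $\Omega$ is a collection of ordered quadruples, called **parallelograms**, such that:

- (P1) every permutation of a parallelogram is a parallelogram;
- (P2) $(x,x,y,z)$ is a parallelogram if and only if $y=z$;
- (P3) if $(x,y,z,w)$ and $(z,w,u,v)$ are parallelograms, then so is $(x,y,u,v)$.

A set $D\subset\Omega$ is **closed** if every parallelogram with three entries in $D$ has its fourth entry in $D$. A **shift** is a bijection $\gamma:D\to D'$ between closed sets such that $(x,y,\gamma x,\gamma y)$ is a parallelogram for all $x,y\in D$. It is **proper** if $D\cap D'=\varnothing$.

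The basic example is a vector space over $\mathbb F_2$ with the relation $x+y+z+w=0$. There, $k$ shifts have orbits of size at most $2^k$. We will see that the axioms allow far larger orbits.

Singletons and intersections of closed sets are closed, and the inverse of a shift is a shift. By (P1) and (P3), applying a shift to two entries of a parallelogram yields a parallelogram. The same therefore holds if it is applied to all four.

A *character* of a closed set $D$ is a map $\epsilon:D\to\{\pm1\}$ whose product over every parallelogram in $D$ is $1$. Let $\mathcal M$ be the finite set of matrices

$$
A=\zeta\sum_{x\in D}\epsilon(x)E_{\gamma x,\,x}, \tag{2}
$$

where $\zeta$ is a unit, $\gamma$ is a shift with domain $D$, and $\epsilon$ is a character of $D$. We allow $D=\varnothing$.

**Lemma 1.** *If $A,B\in\mathcal M$, then $AB\in\mathcal M$ and $A-A^*\in\mathcal M\cup2\mathcal M$. Consequently, all Lie products of skew-Hermitian elements of $\mathcal M$ lie in $\mathbb R\mathcal M$.*

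*Proof.* Let $\gamma,\gamma'$ be shifts. Suppose that a parallelogram has three entries in the domain of $\gamma'\gamma$. Its fourth entry $w$ lies in the domain of $\gamma$. Applying $\gamma$ to all four entries shows that $\gamma w$ lies in the domain of $\gamma'$. Thus the domain of $\gamma'\gamma$ is closed, and so is its range, by passing to inverses. By (P3), $\gamma'\gamma$ is a shift. Moreover, $x\mapsto\epsilon'(\gamma x)\epsilon(x)$ is a character if $\epsilon,\epsilon'$ are. This proves closure under products.

Now let $A$ be as in (2). Suppose first that $x,\gamma x\in D$ for some $x$. For $y\in D$, the parallelogram $(x,y,\gamma x,\gamma y)$ shows that $\gamma y\in D$ and that $\epsilon(y)\epsilon(\gamma y)$ does not depend on $y$. The parallelogram $(y,\gamma y,\gamma y,\gamma^2y)$ gives $\gamma^2y=y$. Hence $A^*=\pm A$.

Suppose next that $D\cap\gamma D=\varnothing$. Extend $\gamma$ to an involution of $\hat D=D\cup\gamma D$, and extend $\epsilon$ by $\epsilon(\gamma x)=-\zeta^{-1}\bar\zeta\,\epsilon(x)$. Then $A-A^*$ has the form (2), and the parallelogram condition for the extended map follows from (P1).

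It remains to check that $\hat D$ is closed and that $\epsilon$ is a character. Of three entries of a parallelogram that lie in $\hat D$, two lie in the same half, $D$ or $\gamma D$. Applying $\gamma$ to these two if necessary, we move all three into one half, without changing the product of their signs. The fourth entry then lies in that half, and the product of the four signs is $1$.

Finally, $[A,B]=AB-(AB)^*$ for skew-Hermitian $A$ and $B$. ∎

**Lemma 2.** *Let $D\subset\Omega$ be closed, and let $D^+$ be a disjoint copy of $D$. The parallelism extends to $\Omega\sqcup D^+$ in such a way that the closed sets and shifts of $\Omega$ remain closed sets and shifts, and the copy map $D\to D^+$ is a proper shift.*

*Proof.* Call a quadruple a parallelogram if its projection to $\Omega$ is one and an even number of its entries lie in $D^+$. Axioms (P1)–(P3) are inherited. By parity, $\Omega$ and $D^+$ are closed, and the remaining assertions follow. ∎

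### 3.2 A parallelism of tower size

**Proposition 3.2.** *Let $s_1=10$, and let $s_2,\dots,s_h\ge4$ be integers with $90s_{\ell+1}\le2^{s_\ell}$. There is a parallelism on a set $\Omega$ of cardinality $\prod_{\ell=1}^h(6\cdot2^{31s_\ell})$ such that:*

1. *$\Omega$ is a single orbit of $6h+897$ proper shifts;*
2. *every integer $0\le r<|\Omega|$ is the sum of the cardinalities of at most $33h$ closed sets.*

The set $\Omega$ will be a product of $h$ layers. A layer with parameter $s$ contains $2^s$ pairs of points in general position. One shift can act on many of these pairs at once, with a different basis vector of the next layer attached to each pair. This allows the next layer to have exponentially larger dimension.

*A single layer.* Fix $s\ge4$, and put $q=2^s$ and $Q=\mathbb F_2^{30s}$. Extend a basis $b_1,\dots,b_{30s}$ of $Q$ by vectors $\xi_1,\dots,\xi_{6q+2},\eta_1,\dots,\eta_q$ so that any $16$ terms of the whole list are linearly independent. The usual greedy choice achieves this. Indeed, the list has $30s+7q+2<q^2$ terms, so at each step fewer than $q^{30}=|Q|$ vectors are sums of at most $15$ earlier terms.

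Let $E=Q\oplus Q\oplus Q\oplus\mathbb F_2^3$. Write $\iota_1,\iota_2,\iota_3$ for the inclusions of the three copies of $Q$, and $e_1,e_2,e_3$ for the standard basis of the last summand. The indices of $\iota$ and $e$ are read modulo $3$. The layer $\Lambda\subset E$ consists of the $6q^{31}$ distinct points

$$
[j,\theta]=\iota_j(\theta)+\iota_{j+1}(\xi_{j+1})+\iota_{j+2}(\xi_{j+2})+e_j,\qquad 1\le j\le6q,\quad\theta\in Q .
$$

We call $j$ the *row* of the point and $j\bmod3$ its *type*. Consecutive rows are linked by the identity

$$
[j,\xi_{j+3}]+e_j+e_{j+1}=[j+1,\xi_{j+1}],\qquad j<6q. \tag{3}
$$

For $1\le a\le q$, put $c_a=[6a-2,\eta_a]$ and $c'_a=[6a-4,\eta_a]$. These points have types $1$ and $2$, and

$$
\delta_a:=c_a+c_a'=(\eta_a+\xi_{6a-2},\ \ \eta_a+\xi_{6a-1},\ \ \xi_{6a-3}+\xi_{6a},\ \ e_1+e_2).
$$

Let $\mathcal B$ be the set of the $90s$ vectors $\iota_t(b_i)$. Write $u\approx v$ if $u+v$ is a sum of at most four elements of $\mathcal B$.

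**Lemma 3.** *Let $p_1,\dots,p_4\in\Lambda$ have sum $p$.*

1. *If the $p_i$ have the same type and $p\approx\delta_a+\delta_b$, then $a=b$.*
2. *If $p\approx\delta_a+\delta_b+\delta_{a'}+\delta_{b'}$, then two of the four indices coincide.*
3. *If the $p_i$ have the same type and $p=0$, then their rows coincide in pairs.*

*Proof.* In case 2, the last summand of $E$ shows that the types coincide in pairs. So in every case some type $t$ does not occur, and the $t$-th component of $p$ is a sum of four $\xi$'s. We compare $t$-th components; each comparison involves at most $16$ terms of the list.

In case 1 we can take $t\in\{1,2\}$, so $\eta_a$ and $\eta_b$ must cancel. In case 2, distinct indices would contribute four distinct $\eta$'s if $t\in\{1,2\}$, and eight distinct $\xi$'s if $t=3$. Both are impossible. In case 3, the four $\xi$'s must cancel in pairs, and they determine the rows. ∎

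Call $P\subset\Lambda$ *flat* if its points have one type and $(P+P+P)\cap\Lambda\subset P$. By item 3 of the lemma, the following sets are flat:

- (F1) any set of points of one type with at most one point in each row;
- (F2) $\{[j,\theta]:j\in J,\ \theta\in Q'\}$, where the rows in $J$ have one type and $Q'$ is an affine subspace of $Q$.

*Proof of Proposition 3.2.* Let $\Lambda_\ell\subset E_\ell$ be the layer with parameter $s_\ell$, and let $\Omega=\Lambda_1\times\dots\times\Lambda_h\subset\bigoplus_\ell E_\ell$. For $\ell<h$, choose a surjection $a\mapsto v^\ell_a$ from $\{1,\dots,2^{s_\ell}\}$ onto $\mathcal B_{\ell+1}$. Put $r^\ell_a=\delta^\ell_a+v^\ell_a\in E_\ell\oplus E_{\ell+1}$. Declare $(x,y,z,w)$ a parallelogram if

$$
x+y+z+w=\sum_{\ell<h}\big(r^\ell_{a_\ell}+r^\ell_{b_\ell}\big) \tag{4}
$$

for some indices $a_\ell,b_\ell$, which are allowed to be equal. The $E_\ell$-component of (4) and Lemma 3(1) give the following fact.

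(∗) *If $x_\ell,y_\ell,z_\ell$ have the same type, then so does $w_\ell$, and $a_\ell=b_\ell$ if $\ell<h$.*

*The axioms.* Axiom (P1) is clear, and $(x,x,y,y)$ is a parallelogram. If $(x,x,y,z)$ is a parallelogram, then so is $(y,y,y,z)$. By (∗), the right side of (4) vanishes, so $y=z$. This proves (P2). For (P3), add two relations (4). The left side is again a sum of four points. By Lemma 3(2), two of the four indices coincide at each level $\ell$. Cancelling them leaves a relation of the form (4).

*Closed sets.* Fix points $o_\ell\in\Lambda_\ell$. For a flat set $P\subset\Lambda_\ell$, put

$$
\langle P\rangle=\{o_1\}\times\dots\times\{o_{\ell-1}\}\times P\times\Lambda_{\ell+1}\times\dots\times\Lambda_h .
$$

If a parallelogram has three entries in $\langle P\rangle$, then by (∗) the terms of (4) of level at most $\ell$ vanish. Its components in $E_1,\dots,E_\ell$ therefore sum to zero, so $\langle P\rangle$ is closed. The set of points $x$ for which $x_\ell$ has a given type is also closed.

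*The shifts.* For each type $t$, take the following maps.

- (a) For each $\ell\le h$: translation by $e_t+e_{t+1}\in E_\ell$, on $\langle\{[j,\xi_{j+3}]\in\Lambda_\ell: j\equiv t,\ j<6\cdot 2^{s_\ell}\}\rangle$.
- (b) For each $\ell<h$: let $P=\{c_a\in\Lambda_\ell: v_a^\ell\in\iota_t(Q_{\ell+1})\}$. On the set of $x\in\langle P\rangle$ with $x_{\ell+1}$ of type $t$, send $x$ to $x+r^\ell_a$, where $x_\ell=c_a$.
- (c) For each basis vector $b_i$ of $Q_1$: translation by $\iota_t(b_i)$, on $\langle\{[j,\theta]\in\Lambda_1:j\equiv t,\ \theta\in Q'\}\rangle$, where $Q'$ is spanned by the other basis vectors.

By (3), (F1) and (F2), each map has closed, disjoint domain and range. The sum $x+y+\gamma x+\gamma y$ is zero in (a) and (c), and has the form $r^\ell_a+r^\ell_b$ in (b). So these maps are proper shifts. There are $3h+3(h-1)+900$ of them.

We show by induction on $\ell$ that two points agreeing in all coordinates above $\ell$ lie in one orbit. For $\ell=1$, the shifts (c) connect each row, and the shifts (a) link consecutive rows. For the step from $\ell$ to $\ell+1$, the first $\ell$ coordinates can be set freely. Setting them to $(o_1,\dots,o_{\ell-1},c_a)$ and applying (b), we can add any $\iota_t(b_i)$ to a coordinate $x_{\ell+1}$ of type $t$. Setting them to $(o_1,\dots,o_\ell)$ and applying (a), we pass between consecutive rows. This proves item 1.

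For item 2, write $r=\sum_\ell n_\ell\prod_{\ell'>\ell}|\Lambda_{\ell'}|$ with $0\le n_\ell<|\Lambda_\ell|$. With $q=2^{s_\ell}$, write $n_\ell=\sum_{i=0}^{30}\alpha_iq^i$, where $\alpha_i<q$ for $i<30$ and $\alpha_{30}<6q$. The sets (F2) realize every cardinality $\alpha q^i$ with $\alpha\le2q$ and $i\le30$. So $n_\ell$ is the sum of the cardinalities of at most $33$ flat sets $P$, and we take the corresponding sets $\langle P\rangle$. ∎

### 3.3 Proof of Theorem 3.1

*Choice of the generators.* Suppose first that $n$ is large. Consider the parameter sequences with $h\ge2$ in which $s_2,\dots,s_{h-1}$ are as large as allowed. Order them by $h$, and then by $s_h$. Put $k=6h+897$. Along this ordering, $(k+1)|\Omega|$ tends to infinity, and the ratio of consecutive values is at most an absolute constant $C_0$. We can thus choose the parameters so that

$$
(k+1)|\Omega|\le n<C_0(k+1)|\Omega| .
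$$

The maximal sequence begins $10,11,22$, and from then on satisfies $s_{\ell+1}/2\ge2^{s_\ell/2}$. Hence $h\le\log^*n+O(1)$.

Fix a set $T_0\subset\Omega$ of four points. Using Lemma 2, attach one copy of the domain of each of the $k$ shifts. The number of points still missing is $2r+\varepsilon$, with $\varepsilon\in\{0,1\}$ and $0\le r<C_0(k+1)|\Omega|$. Since $\Omega$ is closed, Proposition 3.2 expresses $r$ as the sum of the cardinalities of $O(h)$ closed sets. Attach two copies of each of them. If $\varepsilon=1$, also attach one copy of a point of $T_0$.

We now have a parallelism on exactly $n$ points, which form a single orbit of $O(h)$ nonempty proper shifts. Let $F$ consist of the atoms supported on $T_0$, together with the matrices

$$
X_\gamma=\sum_{x\in\operatorname{dom}\gamma}(E_{\gamma x,x}-E_{x,\gamma x})
$$

of these shifts. Then $F\subset\mathfrak g\cap\mathcal M$ and $|F|=O(\log^*n)$.

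*Verification of Definition 1.* Item 2 follows from Lemma 1.

For item 3, observe that if two proper shifts $\gamma,\gamma'$ have the same domain and disjoint ranges, then $[X_{\gamma'},[X_{\gamma'},X_\gamma]]=-X_\gamma$. Each of our shifts has such a partner; for the possible last copy, the partner is given by an atom on $T_0$. An atom on $T_0$ satisfies the same identity with a real atom that shares one point with it.

For item 1, let $T\supset T_0$ be maximal such that the Lie algebra $\mathfrak h$ generated by $F$ contains all atoms on $T$. Suppose that $|T|<n$. Then some $X_\gamma$ matches a point $x\in T$ with a point $y\notin T$. For $z\in T\setminus\{x\}$,

$$
[X_\gamma,E_{xz}-E_{zx}]=\pm(E_{yz}-E_{zy})\pm(E_{xz'}-E_{z'x}),
$$

where $z'$ is the point matched with $z$ by $X_\gamma$. The second term is absent if there is no such point. Choose $u\in T\setminus\{x,z,z'\}$. Brackets with the atoms on $\{z,u\}$ yield all atoms on $\{y,u\}$, and further brackets yield all atoms on $T\cup\{y\}$. This contradicts maximality, so $\mathfrak h=\mathfrak g$.

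For the finitely many remaining $n\ge3$, let $F$ consist of all atoms. In that case we use the parallelism whose quadruples have entries that coincide in pairs.

*Verification of Definition 2.* Put $\phi_A(g)=\operatorname{Re}\operatorname{tr}(gA)$, so that $L_X\phi_A=\phi_{XA}$. Then $\bar\Phi$ consists of the $\phi_A$ with $A$ a nonempty product of elements of $F$. It is finite by Lemma 1. Item 3 holds because $X^3=-X$ for $X\in F$. The products span a real associative algebra that contains all atoms, hence all $n\times n$ matrices over $\mathbb K$. So $\bar\Phi$ spans the real-linear functions of $g$, which gives item 1. ∎

## 4 A Lower Bound on SU(n)

**Theorem 4.1.** *If $\mathfrak{su}(n)$ has a pre-distinguished subset with $m$ elements, then $n\le\mathrm{tw}(2m+3)$.*

**Remark 1.** The theorem fails for other real forms of $\mathfrak{sl}(n,\mathbb C)$. Let $n$ be an odd prime. Normalize the classical clock-and-shift matrices $T_u$, $u\in\mathbb Z_n^2$, so that $T_uT_v=e^{2\pi\mathrm i\det(u,v)/n}T_{u+v}$. Then

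$$
[\mathrm iT_u,\mathrm iT_v]=-2\sin\big(2\pi\det(u,v)/n\big)\,\mathrm iT_{u+v}.
$$

The matrices $\mathrm iT_u$ with $u\neq0$ span a noncompact real form, in which $\{\mathrm iT_{(1,0)},\mathrm iT_{(0,1)}\}$ is pre-distinguished.

*Sketch of proof and organization of the section.* In §4.1 we show that the Lie products permute the blocks of an orthogonal decomposition of $\mathbb C^n$. In §4.2 we show that the blocks carry a parallelism for which these partial permutations are shifts. We bound the number of blocks in §4.3 and their dimension in §4.4, and combine the bounds in §4.5.

We may assume that $n\ge5$. Throughout the section, we multiply by $\mathrm i$ and regard $\mathfrak g$ as the space of traceless Hermitian operators on $V=\mathbb C^n$, with bracket $[X,Y]=-\mathrm i(XY-YX)$ and inner product $\operatorname{tr}(XY)$. Let $F$ be the given set, and let $S$ be the set of real multiples of its Lie products. Then $S$ is a finite union of lines, spans $\mathfrak g$, and is closed under the bracket. Every element of $S$ is a bracket of two elements of $S$.

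### 4.1 Frequencies and supports

For $X\in\mathfrak g$, the operator $\operatorname{ad}X$ is skew. So $\mathfrak g$ is the orthogonal sum of the spaces $\mathfrak g_\lambda(X)=\ker((\operatorname{ad}X)^2+\lambda^2)$, for $\lambda\ge0$. We call $\lambda$ the *frequency*.

**Lemma 4.** *Let $X,Y\in S$. At most one component $Y_\lambda\in\mathfrak g_\lambda(X)$ with $\lambda>0$ is nonzero, and it belongs to $S$.*

*Proof.* The vectors $(\operatorname{ad}X)^{2k}Y=\sum_{\lambda>0}(-\lambda^2)^kY_\lambda$, for $k\ge1$, belong to $S$. If two components were nonzero, these vectors would be pairwise nonproportional. ∎

Call a real subspace of $\mathfrak g$ **saturated** if it is spanned by elements of $S$. Sums and brackets of saturated subspaces are saturated. By Lemma 4, so are their projections to $\mathfrak g_\lambda(X)$, for $X\in S$ and $\lambda>0$.

**Lemma 5.** *Every nonzero $Z\in S$ is a multiple of the element $J_3$ of a triple $J_1,J_2,J_3\in S$ with $[J_1,J_2]=J_3$, $[J_2,J_3]=J_1$ and $[J_3,J_1]=J_2$. The nontrivial irreducible summands of $V$ under this triple either all have spin $\frac12$ or all have spin $1$.*

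*Proof.* Write $Z=[X,Y]$ with $X,Y\in S$, and replace $Y$ by its component of positive frequency for $X$. Then $Y$ lies in the image of $\operatorname{ad}Z$, and $Z$ lies in the image of $\operatorname{ad}Y$. By Lemma 4, $(\operatorname{ad}Z)^2Y=-a^2Y$ and $(\operatorname{ad}Y)^2Z=-b^2Z$ for some $a,b>0$. Take $J_2=Y/b$, $J_3=Z/a$ and $J_1=[J_2,J_3]$.

Suppose that the second assertion fails. By the Clebsch–Gordan formula, $\mathfrak g\otimes\mathbb C$ has a summand of spin $j\in\{\frac32,3\}$. Project $S$ equivariantly to this summand, realized as the binary forms of degree $2j$ in $\xi,\eta$. The projections span it, and each has at most one positive frequency for each $J_i$. By Lemma 4, one of them is a nonzero vector of frequency $j$ for $J_3$, say $\alpha\xi^{2j}+\beta\eta^{2j}$.

Eigenbases for $J_1$ and $J_2$ are given by $(\xi+\omega\eta)^{2j-k}(\xi-\omega\eta)^k$, with $\omega=1$ and $\omega=\mathrm i$, respectively. The $k$-th basis vector has frequency $|j-k|$. Its coefficient in our vector is a nonzero multiple of $\alpha+(-1)^k\omega^{-2j}\beta$. If $j=\frac32$, the coefficients are nonzero for $k=0,2$ or for $k=1,3$. If $j=3$, they are nonzero for $k=0,2$ for at least one choice of $\omega$. In each case two positive frequencies occur, which is a contradiction. ∎

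Thus every nonzero $X\in S$ can be *normalized* to have eigenvalues in $\{0,\pm1\}$, and then both $1$ and $-1$ occur. We call the range $U_X$ of $X$ a **support**. For normalized $X$, its orthogonal projection is $X^2$.

For orthogonal subspaces $A,B\subset V$, put $H(A,B)=\{r+r^*:r\in\operatorname{Hom}(A,B)\}$. Let $\mathfrak g(A)$ consist of the elements of $\mathfrak g$ with range in $A$. If $A,B\neq0$, then $[H(A,B),H(A,B)]$ consists of all elements of $\mathfrak g(A\oplus B)$ that preserve $A$ and $B$.

Let $X\in S$ be normalized, with support $U$ and eigenspaces $V_\pm$ for $\pm1$. Then

$$
\mathfrak g_1(X)=H(U,U^\perp),\qquad \mathfrak g_2(X)=H(V_+,V_-).
$$

Two consequences will be used often. First, the projection onto $H(U,U^\perp)$, which we call the **cut along $U$**, maps $S$ into $S$. Second, $\mathfrak g(U)=\mathfrak g_2+[\mathfrak g_2,\mathfrak g_2]$ is saturated.

**Lemma 6.** *The projections onto supports commute with one another. If $P$ is one of them and $Y\in S$, then either $PY=YP$ or $PYP=0$.*

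*Proof.* Let $X,Y\in S$ be normalized, with $P=X^2$ and $U=U_X$, and suppose that $PY\ne YP$. The cut of $Y$ along $U$ is $W=w+w^*\ne0$, with $w:U\to U^\perp$. By Lemma 4, $Y_0=Y-W$ commutes with $X$. Since $W\in S$, the map $w$ is $s$ times a partial isometry from some $A\subset U$ onto some $B\subset U^\perp$, with $s>0$.

*Step 1: operators that commute with $Y_0$.* Let $T:\mathfrak g_2(X)\to\mathfrak g_1(X)$ be the restriction of $\operatorname{ad}W$. Its adjoint sends $R$ to the frequency-$2$ component of $-[W,R]$. So $\operatorname{im}T$ and $\operatorname{im}T^*$ are saturated.

If $0\ne R\in S\cap\operatorname{im}T^*$, then $[Y,R]$ has frequency-$1$ component $TR\neq0$ and frequency-$2$ component $[Y_0,R]$. If $0\ne R\in S\cap\operatorname{im}T$, then $[Y,R]$ has frequency-$2$ component $-T^*R\ne0$ and frequency-$1$ component $[Y_0,R]$. By Lemma 4, $Y_0$ commutes with both images.

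*Step 2: the form of $Y_0$.* Let $A_\pm$ be the projection of $A$ to $V_\pm$. Then $\ker T=H(V_+\ominus A_+,V_-\ominus A_-)$, so

$$
\operatorname{im}T^*=H(A_+,V_-)+H(V_+,A_-).
$$

The ranges of these operators span a space $U'\supset A$, on which they act irreducibly. Explicitly, $U'=U$ if both $A_\pm$ are nonzero. Otherwise $U'$ is $A_+\oplus V_-$ or $V_+\oplus A_-$, and $U'\neq A$.

It follows that $Y_0$ acts on $U'$ as a scalar $\alpha$. For $R\in\operatorname{im}T^*$, commutation with $TR$ gives $Y_0wR=wRY_0=\alpha wR$. So $Y_0$ acts as $\alpha$ on $B$ too. Hence $Y$ has eigenvalues $\alpha\pm s$ on $A\oplus B$, and acts as $\alpha$ on $U'\ominus A$. Since $Y$ is normalized, only two cases are possible:

- (i) $\alpha=0$. Then $Y^2=W^2+Y_0^2$ commutes with $P$.
- (ii) $|\alpha|=s=\frac12$ and $A=U'=U$. Then $Y$ is injective on $U$. Also $Y^2=2\alpha Y$ on $A\oplus B$, so $Y^2$ does not commute with $P$.

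Suppose that (ii) holds. Since $X^2$ and $Y^2$ do not commute, (ii) also holds with $X$ and $Y$ exchanged. So $X$ is injective on $U_Y$. But an eigenvector of $Y$ with eigenvalue $-2\alpha$ is orthogonal to $A\oplus B\supset U$, and is therefore annihilated by $X$. This contradiction excludes (ii), and proves that the projections commute.

*Step 3: the compression.* If both $A_\pm$ are nonzero, then $U'=U$ and $PYP=0$. Otherwise, $A$ lies in $V_+$ or in $V_-$. Take a triple for $X$ from Lemma 5. In the spin $1$ case, $I-2J_1^2$ exchanges $V_+$ and $V_-$. It also preserves $A=U\cap U_W$, because the support projections commute. This is impossible. In the spin $\frac12$ case, $2J_1$ is normalized and has support $U$, and $A$ lies in neither of its eigenspaces. Repeating the argument with $2J_1$ in place of $X$ gives $PYP=0$. ∎

### 4.2 The parallelism of a pre-distinguished set

Let $\mathcal D$ be the commutative unital algebra generated by the support projections. Its minimal projections give an orthogonal decomposition $V=\bigoplus_{x\in\Omega}V_x$ into *blocks*. We regard supports as subsets of $\Omega$. By construction, they separate its points.

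Let $Y\in S$ be normalized, and let $P$ be a support projection. By Lemma 6, $YPY$ equals $PY^2$ or $(I-P)W^2$, where $W$ is the corresponding cut of $Y$. Both belong to $\mathcal D$. Since $Y^3=Y$ and $Y^2\in\mathcal D$, the map $D\mapsto YDY$ is multiplicative on $\mathcal D$. It is therefore an involutive automorphism of $Y^2\mathcal D$.

So $Y$ induces an involution $\gamma_Y$ of $U_Y\subset\Omega$, and maps $V_x$ unitarily onto $V_{\gamma_Yx}$. We call the two-cycles of $\gamma_Y$ the *edges* of $Y$, and its fixed points the *loops*. Since $F$ acts irreducibly, $\Omega$ is a single orbit of the maps $\gamma_X$ with $X\in F$. In particular, all blocks have the same dimension $d$. Lemma 6 now reads as follows.

(D) *If $Y\in S$ has an edge or a loop inside a support $U$, then no edge of $Y$ has exactly one end in $U$.*

In the notations $H(\cdot,\cdot)$ and $\mathfrak g(\cdot)$, a point or subset of $\Omega$ stands for the corresponding sum of blocks.

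**Lemma 7.** *For all $x\ne y$, the space $H(x,y)$ is saturated, so $\{x,y\}$ is a support. If $d\ge2$, then some singleton is a support.*

*Proof.* A nonzero element of $S\cap H(x,\Omega\setminus\{x\})$ has a single edge, and $H(y,z)=[H(x,y),H(x,z)]$ for distinct $x,y,z$. For the first assertion, it therefore suffices to find one $x$ such that $H(x,\Omega\setminus\{x\})$ is saturated.

Let $U$ be a minimal support. If $U=\{x\}$, we are done. Otherwise, some support $U'$ separates two points of $U$. By minimality, the sets $A=U\cap U'$, $B=U\setminus U'$ and $B'=U'\setminus U$ are all nonempty. Cutting $\mathfrak g(U)$ along $U'$, and $\mathfrak g(U')$ along $U$, shows that $H(A,B)$ and $H(A,B')$ are saturated. Hence so is

$$
\mathfrak g(A)=\big[[H(A,B),H(A,B)],\,[H(A,B'),H(A,B')]\big].
$$

By minimality, $\mathfrak g(A)=0$. Thus $d=1$, which proves the second assertion, and $A$ is a single point $x$.

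Take $y\in B$ and $y'\in B'$. Then $H(x,y)$ and $H(x,y')$ are saturated, so $\{x,y\}$ and $\{x,y'\}$ are supports. Cutting $\mathfrak g$ along both shows that

$$
H(x,\Omega\setminus\{x,y,y'\})+H(y,y') \tag{5}
$$

is saturated. Since $n\ge5$, this space contains elements of $S$ with edges $xz$ and $xz'$, respectively, where $z\ne z'$. They cannot both have the edge $yy'$, by (D) applied to the support of the first. So we may assume that $\{x,z\}$ is a support.

Cutting (5) along $\{x,z\}$ gives $H(x,\Omega\setminus\{x,y,y',z\})$. Cutting $\mathfrak g(\{x,z\})$ along $\{x,y\}$ gives $H(x,z)$. These spaces are thus saturated, and so is $H(x,\Omega\setminus\{x\})$. ∎

**Proposition 4.2.** *Call $(x,y,z,w)$ a parallelogram if its entries coincide in pairs, or if they are distinct and some element of $S$ has the edges $xy$ and $zw$. This is a parallelism on $\Omega$, and every $\gamma_Y$ is a shift.*

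*Proof.* Axiom (P2) holds by definition, and supports are closed by (D). Suppose that $Y$ has distinct edges $xy$ and $zw$. Its cut along $\{x,z\}$ has support $\{x,y,z,w\}$ and exactly these two edges. The bracket of the cut with a nonzero element of $S\cap H(y,z)$ has exactly the edges $xz$ and $yw$. This proves (P1).

For (P3), let $(x,y,z,w)$ and $(z,w,u,v)$ be parallelograms. The claim is immediate if either has repeated entries, so suppose that neither does. If $\{u,v\}$ meets $\{x,y\}$, then these two sets are equal, because the support $\{x,y,z,w\}$ is closed. Otherwise the six points are distinct. Take an element of $S$ with exactly the edges $xz,yw$, and one with exactly the edges $zu,wv$. Their bracket has the edges $xu,yv$, as required.

Finally, $Y$ cannot have both a loop $x$ and an edge $yz$, by (D) with $U=\{x,y\}$. So $(x,y,\gamma_Yx,\gamma_Yy)$ is a parallelogram for all $x,y\in U_Y$. ∎

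### 4.3 On the number of blocks

Let $f(m)$ be the supremum, over all finite parallelisms, of the size of an orbit of $m$ involutive shifts $\gamma_i:U_i\to U_i$. Thus $f(0)=1$.

**Proposition 4.3.** *For all $m\ge0$, we have $4(m+1)^2f(m)\le\mathrm{tw}(2m+2)$.*

*Proof.* The case $m=0$ is clear, and we proceed by induction. Let $O$ be an orbit. If some $U_i$ misses $O$, then $|O|\le f(m-1)$. We may thus assume that every $U_i$ meets $O$.

For $x\in O$ and each $i$, choose a shortest word $\mathrm w_i$ in the shifts that carries $x$ into $U_i$. It does not use $\gamma_i$, so its length is less than $f(m-1)$. Label $x$ by $(\mathrm w_1,\dots,\mathrm w_m)$. There are at most $K=(m+1)^{mf(m-1)}$ labels.

Let $\Gamma$ be the set of permutations $\tau$ of $O$ with the following two properties:

- $\tau$ preserves each $U_i\cap O$ and commutes with each $\gamma_i$;
- $(y,z,\tau y,\tau z)$ is a parallelogram for all $y,z\in O$.

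By (P3), $\Gamma$ is a group. Taking $z=\tau y$ gives $\tau^2=1$, so $\Gamma$ is an elementary abelian $2$-group.

We claim that points $x,x'$ with the same label lie in one $\Gamma$-orbit. Write $y\sim y'$ if $(x,x',y,y')$ is a parallelogram. This relation is symmetric, $x\sim x'$, and each point has at most one partner. If $y\sim y'$ and both lie in $U_i$, then $\gamma_iy\sim\gamma_iy'$. Hence $\mathrm w_ix\sim\mathrm w_ix'$, and both of these points lie in $U_i$.

Now let $y\sim y'$ with $y\in U_i$. Then $(\mathrm w_ix,\mathrm w_ix',y,y')$ is a parallelogram, so $y'\in U_i$, because $U_i$ is closed. Partners can therefore be carried along every path starting at $x$. The map that sends each point of $O$ to its partner belongs to $\Gamma$ and sends $x$ to $x'$. This proves the claim.

Choose a set $R$ of at most $K$ representatives of the $\Gamma$-orbits. For $y\in R\cap U_i$, choose $\tau_{y,i}\in\Gamma$ with $\gamma_iy\in\tau_{y,i}R$. These elements generate a subgroup $\Gamma'$ of order at most $2^{mK}$. The set $\Gamma'R$ is invariant under all $\gamma_i$, so it equals $O$. With $u=2m^2f(m-1)$, we obtain

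$$
f(m)\le K2^{mK}\le2^{(m+1)K}\le2^{2^u}.
$$

Since $u\ge2m^2$, it follows that $4(m+1)^2f(m)\le2^{2^{2u}}$. The induction hypothesis gives $2u\le\mathrm{tw}(2m)$, which completes the proof. ∎

### 4.4 On the dimension of a block

Put $N=|\Omega|$, and assume that $d\ge2$. By Lemma 7, some singleton $\{x\}$ is a support. Let $S_x$ be the set of restrictions to $V_x$ of those elements of $S$ that preserve $V_x$. It is a finite union of lines, is closed under the bracket, and consists of real multiples of Hermitian involutions. Its span contains $\mathfrak g(V_x)$.

**Lemma 8.** *The unital algebra $\operatorname{End}(V_x)$ is generated by at most $5mN+3$ elements of $S_x$.*

*Proof.* It suffices to find that many elements whose commutant consists of the scalars. Take two noncommuting elements of $S\cap\mathfrak g(V_x)$. Their squares are scalar on $V_x$, so each anticommutes with their bracket. This gives anticommuting involutions $h_1,h_2\in S\cap\mathfrak g(V_x)$. Put $h_3=\frac12[h_1,h_2]$. Then $h_1h_2h_3$ is a nonzero scalar on $V_x$.

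For $z\ne x$, call $r:V_x\to V_z$ an *arrow* if $r+r^*\in S$. Cutting along $\{x\}$ shows that the $(z,x)$-block of any element of $S$ is an arrow. Choose a unitary arrow $t_z$ for each $z\neq x$, and put $t_x=I$.

Normalize the elements of $F$. For $X\in F$, $y\in U_X$ and $z=\gamma_Xy$, put $u=t_z^*Xt_y$. There are at most $mN$ such operators. If $Q\in\operatorname{End}(V_x)$ commutes with all of them, then $\sum_yt_yQt_y^*$ commutes with $F$, so $Q$ is a scalar.

Each $u$ has the form $u_0+\zeta r^*r'$, where $u_0\in S_x$, $\zeta\in\mathbb C$, and $r,r'$ are arrows with the same target; either term may be absent. This is immediate if $y=x$ or $z=x$. Otherwise, it follows from the $(z,x)$-block of $[X,t_y+t_y^*]$. That block is $-\mathrm iXt_y$ if $z\ne y$. If $z=y$, then $X$ has only loops, and the block is $-\mathrm i(Xt_y-t_yX|_{V_x})$.

Write $r^*r'=p+\mathrm iq$ with $p,q$ Hermitian. The restriction of $[r+r^*,r'+r'^*]$ to $V_x$ is $2q$, so $q\in S_x$. A bracket with $h_k$ shows that $-\mathrm ir'h_k$ is an arrow. Using it in place of $r'$ gives

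$$
ph_k+h_kp+\mathrm i(qh_k-h_kq)\in S_x,\qquad k=1,2,3 .
$$

Suppose that $Q$ commutes with these three elements, with $u_0$ and $q$, and with the $h_k$. Then $Qp-pQ$ anticommutes with each $h_k$, hence with the scalar $h_1h_2h_3$. So it vanishes, and $Q$ commutes with $u$. We have used five elements for each $u$, together with $h_1,h_2,h_3$. ∎

**Lemma 9.** *If $M$ elements of $S_x$ generate the unital algebra $\operatorname{End}(V_x)$, then $d\le2^{2M+1}$.*

*Proof.* If any two elements of $S_x$ commute or anticommute, then $d^2\le2^M$. Otherwise, there are involutions $X,Y\in S_x$ with $Y=Y_0+Y_1$, where $Y_0\neq0$ commutes with $X$ and $Y_1\ne0$ anticommutes with $X$. We have $Y_1=-\frac14[X,[X,Y]]\in S_x$, so $Y_1^2$ is a scalar. The identity $Y^2=I$ shows that $Y_0$ and $Y_1$ anticommute and that $Y_0^2$ is a scalar.

We can thus write $V_x=\mathbb C^2\otimes V'$, with $Y_1=s\sigma_1\otimes I$ and $Y=\sigma\otimes I$. Here the $\sigma_k$ are the Pauli matrices, $\sigma=s\sigma_1+c\sigma_2$, and $sc\neq0$. Taking brackets, we find that all $\sigma_k\otimes I$ belong to $S_x$.

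Let $\mathcal T$ be the set of $w$ such that $\sigma_1\otimes w$, $\sigma_2\otimes w$, $\sigma_3\otimes w$ and $\sigma\otimes w$ all belong to $S_x$. Consider any element

$$
W=I\otimes w_0+\sum_{k=1}^3\sigma_k\otimes w_k\in S_x .
$$

Iterated brackets with the $\sigma_k\otimes I$ and with $\sigma\otimes I$ isolate each of the last three terms and change its first factor to any of $\sigma_1,\sigma_2,\sigma_3,\sigma$. So $w_1,w_2,w_3\in\mathcal T$. In particular, $\mathcal T$ spans the Hermitian operators on $V'$.

Let $w,w'\in\mathcal T$ be involutions, and write $ww'=a+\mathrm ib$ with $a,b$ commuting and Hermitian. The brackets of $\sigma_1\otimes w$ with $\sigma_1\otimes w'$, $\sigma_2\otimes w'$ and $\sigma\otimes w'$ show that

$$
I\otimes b,\qquad\sigma_3\otimes a,\qquad sI\otimes b+c\,\sigma_3\otimes a
$$

belong to $S_x$. All three have scalar squares. The third gives $ab=0$, and the first two then give $a=0$ or $b=0$. Thus any two elements of $\mathcal T$ commute or anticommute.

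The conjugations by involutions in $\mathcal T$ therefore generate an abelian group $\Delta$, and every nonzero element of $\mathcal T$ is an eigenvector of $\Delta$. Two involutions with the same character have a central product, so they are proportional. Hence the eigenspaces of $\Delta$ in $\operatorname{End}(V')$ are the complex lines through the elements of $\mathcal T$. In particular, every element of $\Delta$ is conjugation by an involution in $\mathcal T$.

For $t\in\mathcal T$, the $\sigma_1$-component of $[W,\sigma_1\otimes t]$ shows that $[w_0,t]\in\mathcal T$. Suppose that $w_0$ had nonzero components for two distinct nontrivial characters. A group is not the union of two proper subgroups, so some involution $t\in\mathcal T$ would anticommute with both components. Then $[w_0,t]$ would have two nonzero components, which is impossible. So $w_0\in\mathbb RI+\mathcal T$.

It follows that $\operatorname{End}(V')$ is generated by at most $4M$ elements of $\mathcal T$. Hence $(d/2)^2\le2^{4M}$. ∎

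### 4.5 Proof of Theorem 4.1

Since $\mathfrak g$ is not abelian, $m\ge2$. Propositions 4.2 and 4.3 give $4(m+1)^2N\le\mathrm{tw}(2m+2)$. Lemmas 8 and 9 give $d\le2^{10mN+7}$, which also holds if $d=1$. As $n=Nd$, we conclude that

$$
\log_2n\le(10m+8)N\le4(m+1)^2N\le\mathrm{tw}(2m+2).\qquad∎
$$

## 5 Conclusions

We determined, up to a constant factor, how far the pre-distinguished structure of [1] can reduce the number of left-invariant control vector fields on $\mathrm{SU}(n)$. The least number is of order $\log^*n$. The construction turns a parallelism into a pre-distinguished set, and the lower bound recovers a parallelism from an arbitrary pre-distinguished set.

The construction also applies to $\mathrm{SO}(n)$ and $\mathrm{Sp}(n)$, and supplies $O(\log^*n)$ observation functions in all three cases. We have not proved a lower bound for these two families, nor for the number of observation functions. The optimal constants on $\mathrm{SU}(n)$ also remain to be found.

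## References

[1] X. Chen, Structure theory for ensemble controllability, observability, and duality, arXiv:1804.10882.

[2] X. Chen and B. Gharesifard, Distinguished sets of semi-simple Lie algebras, arXiv:1711.01719.

[3] J.-S. Li and N. Khaneja, Ensemble control of Bloch equations, *IEEE Trans. Automat. Control* 54 (2009).

[4] A. Agrachev, Y. Baryshnikov and A. Sarychev, Ensemble controllability by Lie algebraic methods, *ESAIM Control Optim. Calc. Var.* 22 (2016).

[5] M. Kuranishi, On everywhere dense imbedding of free groups in Lie groups, *Nagoya Math. J.* 2 (1951).

[6] Y. Jiang and X. Chen, Algebraic vector fields on compact homogeneous spaces are 2-generated, arXiv:2611.22265.

[7] I. D. Smith, M. Cautrès, D. T. Stephen and H. Poulsen Nautrup, Optimally generating $\mathfrak{su}(2^N)$ using Pauli strings, arXiv:2408.03294.

[8] G. Aguilar, S. Cichy, J. Eisert and L. Bittel, Full classification of Pauli Lie algebras, arXiv:2408.00081.

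[9] A. M. Cohen, A. Steinbach, R. Ushirobira and D. B. Wales, Lie algebras generated by extremal elements, arXiv:math/9903077.

[10] P. J. Cameron, *Parallelisms of Complete Designs*, Cambridge University Press, 1976.

[11] A. Elduque, Non-group gradings on simple Lie algebras, arXiv:2107.13791.

[12] J. L. Gross, Voltage graphs, *Discrete Math.* 9 (1974).

[13] J. A. Green and D. Rees, On semi-groups in which $x^r=x$, *Proc. Cambridge Philos. Soc.* 48 (1952).
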